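# Lower Bounds for Minimization under the Minimizer Cut Properties with Application to Quasi M♮-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shioura's two scaling algorithms for M-convex function minimization rest on the minimizer cut property and its scaled version. We ask how many function evaluations an algorithm needs if it must be correct for every function with these properties. Let $n$ be the number of variables, assumed large, and let $L$ be the diameter of the domain. For $L\ge 2n$ and unrestricted domains, the answer is $\Theta(n^3\log(L/n))$, even with randomization. Hence the second scaling algorithm is optimal for this class. For $L\ge n^3$ and functions on a simplex, the deterministic answer is $\Theta(n^2\log L)$, attained by the first algorithm with scaling factor two. We also prove that deterministic minimization of a semistrictly quasi M♮-convex function on a box needs $\Omega(n^2\log L/\log n)$ evaluations for $L\ge 4n^2$, which is tight within a factor $\mathrm O(\log n)$. No lower bound is claimed for M-convex functions themselves.

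**Keywords:** discrete optimization, minimizer cut property, scaling, oracle complexity, quasi M♮-convex function.

## 1 Introduction

Algorithms in discrete convex analysis often use convexity only through one or two of its consequences. Such algorithms carry over to wider classes of functions, and it is natural to ask what this generality costs. We study the question for the scaling algorithms for M-convex function minimization.

Let $V$ be a set of $n$ elements, and let $\chi_w$ be the unit vector of $w\in V$. We write $\mathrm{supp}^+(z)$ and $\mathrm{supp}^-(z)$ for the sets of positive and of negative coordinates of a vector $z$. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, put $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$. Following Murota [6], a function $f$ with $\mathrm{dom}\,f\neq\emptyset$ is *M-convex* if for all $x,y\in\mathrm{dom}\,f$ and $u\in\mathrm{supp}^+(x-y)$, some $v\in\mathrm{supp}^-(x-y)$ satisfies

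$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

We consider bounded domains only, and denote the $\ell_\infty$-diameter of $\mathrm{dom}\,f$ by $L$.

Shioura [9] showed that comparing $n$ neighboring function values yields a bound on one coordinate of a minimizer. From this *minimizer cut property* he obtained an $\mathrm O(n^4\log^2L)$ algorithm. Moriguchi–Murota–Shioura [5] introduced scaling for the problem. Tamura [11] proved the *minimizer cut property with scaling* and reached $\mathrm O(n^3\log(L/n))$. Shioura [10] then derived two algorithms from a greedy algorithm, GREEDY, which takes $\mathrm O(n^2L)$ evaluations:

- SCALING1 uses the minimizer cut property and the exchange property of the domain. It takes $\mathrm O((n^3+n^2\log(L/n))\log(L/n)/\log n)$ evaluations.
- SCALING2 uses only the property with scaling. It takes $\mathrm O(n^3\log(L/n))$ evaluations.

Because so little is used, both algorithms extend to semistrictly quasi M-convex functions [10, Section 6]. Oki–Sakaue [8] still quote these two bounds as the fastest for general M-convex functions. Murota–Shioura [7] later proved a minimizer cut property for semistrictly quasi M♮-convex functions, and minimized them in $\mathrm O(n^4\log^2L)$ time on M♮-convex domains.

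Our purpose is to determine how far these bounds can be improved without using further properties of the function. The results, for sufficiently large $n$, are as follows.

| Assumption on $f$ | Domain | Range of $L$ | Lower bound | Upper bound |
|---|---|---|---|---|
| cut property | unrestricted | $L\ge 2n$ | $\Omega(n^2L)$, randomized | $\mathrm O(n^2L)$, GREEDY |
| cut property with scaling | unrestricted | $L\ge 2n$ | $\Omega(n^3\log(L/n))$, randomized | $\mathrm O(n^3\log(L/n))$, SCALING2 |
| either property | simplex | $L\ge n^3$ | $\Omega(n^2\log L)$, deterministic | $\mathrm O(n^2\log L)$, variant of SCALING1 |
| semistrictly quasi M♮-convex | box | $L\ge 4n^2$ | $\Omega(n^2\log L/\log n)$, deterministic | $\mathrm O(n^2\log L)$ |

The lower bounds are the contribution of this paper; the upper bounds are in [7, 10] or follow easily from there. The lower bounds allow exact real function values, queries at arbitrary integer points, and unlimited computation. We know of no earlier lower bounds of these orders for these classes.

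Several ideas have precedents. Hiding a minimizer at the end of a random path goes back to Aldous [1]. Our point is that the path can be thickened enough to give the cut property with scaling, while keeping $\Omega(n^2)$ unpredictable steps at each scale. Nested layers, each concealing the next, were used for submodular functions by Chakrabarty–Graur–Jiang–Sidford [2]. Adversaries for exact function values were developed for continuous convex functions by Kerger [4] and by Wu et al. [12]; the latter also fix a hidden direction only after a block of queries.

Section 2 defines the function classes and gives two lemmas. Sections 3 and 4 treat the settings of the first and the second scaling algorithm, respectively. Section 5 deals with quasi M♮-convex functions.

## 2 The Minimizer Cut Properties

We write $x(X)=\sum_{w\in X}x(w)$ for $X\subseteq V$, and fix a strictly increasing function $\sigma:\mathbf R\to(0,1)$. In Sections 2–4 we assume $n\ge2$, and every function has a nonempty bounded domain on which $x(V)$ is constant. An algorithm receives $n$, $L$, a vector $x_0\in\mathrm{dom}\,f$, and an evaluation oracle for $f$. A randomized algorithm must return a minimizer with probability at least $2/3$ on every input. We count evaluations in the worst case.

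For a positive integer $\alpha$, consider the following condition.

**(CUT$_\alpha$)** If $x\in\mathrm{dom}\,f$, $u\in V$, and $w=v$ minimizes $f(x+\alpha(\chi_w-\chi_u))$ over $w\in V$, then some minimizer $x^*$ of $f$ satisfies
$$x^*(v)\ge x(v)+\alpha(1-\chi_u(v))-(n-1)(\alpha-1).$$

M-convex functions satisfy (CUT$_1$) by [9], and every (CUT$_\alpha$) by [11].

For $l\in\mathbf Z^V$, let $S(l)=\{x\in\mathbf Z^V\mid x\ge l\}$, and let $f_l$ equal $f$ on $S(l)$ and $+\infty$ elsewhere. We denote by $\mathcal C_1$ the class of functions $f$ such that $f_l$ satisfies (CUT$_1$) whenever $S(l)$ contains a minimizer of $f$. Requiring (CUT$_\alpha$) for all $\alpha$ defines the subclass $\mathcal C_\infty$.

The analyses in [10] use M-convexity only through these conditions and, for SCALING1, through the exchange property of the domain. They therefore give the following.

**Proposition 2.1** ([10, Sections 2–4 and 6]). *Let $L\ge 2n$.*

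(i) GREEDY *minimizes every $f\in\mathcal C_1$ with $\mathrm O(n^2L)$ evaluations.*

(ii) SCALING1 *minimizes every $f\in\mathcal C_1$ whose domain is the set of integer points of an integral base polyhedron with $\mathrm O((n^3+n^2\log(L/n))\log(L/n)/\log n)$ evaluations.*

(iii) SCALING2 *minimizes every $f\in\mathcal C_\infty$ with $\mathrm O(n^3\log(L/n))$ evaluations.*

We call $y\in\mathrm{dom}\,f$ *$(v,\alpha)$-stable* for $f$ if $f(y)\le f(y+\alpha(\chi_w-\chi_v))$ for all $w\in V$. The next lemma is our means of verifying the cut properties.

**Lemma 2.2.** *Fix $\alpha$ and $l$ with $\mathrm{dom}\,f_l\ne\emptyset$. Suppose that whenever $y\in S(l)$ is $(v,\alpha)$-stable for $f$, some minimizer $x^*$ of $f_l$ satisfies*
$$x^*(v)\ge y(v)-(n-1)(\alpha-1). \tag{2.1}$$
*Then $f_l$ satisfies* (CUT$_\alpha$).

*Proof.* Let $x,u,v$ be as in (CUT$_\alpha$) for $f_l$. The vector $y=x+\alpha(\chi_v-\chi_u)$ is $(v,\alpha)$-stable for $f_l$, and the required inequality is (2.1). If $y(v)-\alpha<l(v)$, every vector of $S(l)$ satisfies (2.1). Otherwise all the vectors $y+\alpha(\chi_w-\chi_v)$ lie in $S(l)$. Then $y$ is also stable for $f$, and the hypothesis applies. □

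For a linear subspace $E\subseteq\mathbf R^V$, we call $j\in V$ *free* if some $c\in E^\perp$ satisfies $c(j)<c(v)$ for all $v\ne j$.

**Lemma 2.3.** *At most $2\dim E$ elements of $V$ are not free.*

*Proof.* Let $J$ be the set of elements that are not free. For $j\in J$, the convex hull of $\{\chi_j-\chi_v\mid v\neq j\}$ meets $E$, since otherwise strict separation would show that $j$ is free. Let $d_j$ be a common point.

The matrix $(d_j(v))_{j,v\in J}$ has rank at most $\dim E$, so it has at most $\dim E$ nonzero eigenvalues, counted with multiplicity. Its rows have $\ell_1$-norm at most $2$, so every eigenvalue has modulus at most $2$. Its diagonal entries equal $1$, and taking the trace gives $|J|\le2\dim E$. □

## 3 The Setting of the First Scaling Algorithm

In this section $n\ge24$ and $L\ge n^2$. The domain is the simplex
$$\Delta=\{x\in\mathbf Z^V\mid x\ge0,\ x(V)=L\},$$
which satisfies the assumption of Proposition 2.1 (ii). We describe an adversary that builds a function in $\mathcal C_\infty$ while answering a deterministic algorithm.

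Put $s=\lfloor n/20\rfloor$ and $P=\lfloor\log_4(L/n^2)\rfloor+1$. The adversary plays rounds $p=0,\dots,P-1$. Round $p$ starts with a simplex $\Delta_0=\Delta\cap S(l)$ that contains no earlier query, where $l\ge0$ and $R=L-l(V)\ge n^2$. Initially $l=0$. Within a round we translate the coordinates so that $l=0$, and put
$$\mu=\lceil R/n\rceil,\qquad a=\lceil5\mu/(n-1)\rceil,\qquad H(x)=\sum_{w\in V}\max\{0,\,x(w)-5\mu\}.$$

The round chooses distinct elements $j_1,\dots,j_{2s}$, integers $t_1,\dots,t_{2s}$, and affine functions $g_1,\dots,g_{2s}$. They define simplices $\Delta_i=\{x\in\Delta_{i-1}\mid x(j_i)\ge t_i\}$. We call $\Delta_{i-1}\setminus\Delta_i$ the $i$-th *shell*. For $x$ in this shell we set
$$\lambda(x)=|\{k<i\mid x(j_k)<t_k+a\}|,$$
$$f(x)=-p+\sigma\bigl(nH(x)-\lambda(x)+\sigma(g_i(x))\bigr). \tag{3.1}$$
The term $\lambda$ rewards a move that has just crossed a threshold, but it does not reveal the shell of a point far from the thresholds.

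**Procedure** ROUND$(p)$

**Step 0:** Put $i:=1$.

**Step 1:** If $i\le s$, answer the next $s$ queries. For a query outside $\Delta_{i-1}$, the value of $f$ is already defined. For a query $x\in\Delta_{i-1}$, return the right-hand side of (3.1), computed as if $x$ were in the $i$-th shell and $g_i(x)=0$.

**Step 2:** Let $X_i$ be the set of all points queried so far that lie in $\Delta_{i-1}$. Choose $j_i\notin\{j_1,\dots,j_{i-1}\}$ that is free for $\mathrm{span}\{x-y\mid x,y\in X_i\}$, and such that at most half of the points $x\in X_i$ have $x(j_i)\ge4\mu$.

**Step 3:** Choose an affine function $g_i$ that vanishes on $X_i$ and whose coefficient of $x(j_i)$ is strictly smaller than that of every other coordinate.

**Step 4:** Choose an integer $t_i$ with $[t_i,t_i+a)\subseteq[4\mu,5\mu)$ such that no $x\in X_i$ has $x(j_i)\in[t_i,t_i+a)$.

**Step 5:** If $i<2s$, put $i:=i+1$ and go to Step 1. Otherwise pass $\Delta_{2s}$ to the next round. □

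**Lemma 3.1.**

(i) *All choices in* ROUND$(p)$ *are possible, and $\Delta_{2s}$ contains no query.*

(ii) *The value of $R$ for $\Delta_{2s}$ is at least a quarter of its value for $\Delta_0$.*

(iii) *Every answer agrees with* (3.1).

*Proof.* (i): Each cut removes at least half of $X_i$, so $|X_i|\le2s$ by induction. At most $s$ queries survive cut $s$, and none survives the remaining $s$ cuts.

A point of $\Delta_0$ has at most $n/4$ coordinates of value at least $4\mu$. Hence the last condition in Step 2 excludes at most $n/2$ elements. Freeness excludes at most $4s\le n/5$ elements by Lemma 2.3, and fewer than $n/10$ elements have been used. Thus $j_i$ exists, and its freeness gives $g_i$.

Since $\mu\ge n$, we have $a\le7\mu/n$. The interval $[4\mu,5\mu)$ therefore contains at least $\lfloor n/7\rfloor>2s$ disjoint intervals of length $a$ with integer endpoints. One of them is suitable for Step 4.

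(ii): The value $R$ decreases by $\sum_it_i\le10s\mu\le(R+n)/2\le3R/4$.

(iii): Suppose that $x\in\Delta_{i-1}$ is queried in iteration $i$. By (i), it ends up in a shell $i'\ge i$, and it belongs to $X_i,\dots,X_{i'}$. For $i\le k<i'$ we have $x(j_k)\ge t_k$, and hence $x(j_k)\ge t_k+a$ by Step 4. These indices contribute nothing to $\lambda(x)$. Moreover, $g_{i'}(x)=0$ by Step 3. □

By Lemma 3.1 (ii), all $P$ rounds can be played. They leave a simplex $\Delta^*$ with at least two points, none of which has been queried. Choose any $x^*\in\Delta^*$ and set
$$f(x)=-P+\sigma(\|x-x^*\|_1)\qquad(x\in\Delta^*).$$
Then $x^*$ is the unique minimizer of $f$.

**Lemma 3.2.** *The function $f$ belongs to $\mathcal C_\infty$.*

*Proof.* Let $y\in\Delta$ satisfy $y(v)>x^*(v)+(n-1)(\alpha-1)$. By Lemma 2.2, it suffices to find $w$ such that $y'=y+\alpha(\chi_w-\chi_v)$ has $f(y')<f(y)$. Note that $y(v)-\alpha\ge x^*(v)$. Consequently, for any $w$, the vector $y'$ stays in every simplex of the construction that contains $y$.

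Suppose first that $y\in\Delta^*$. Since $y(V)=x^*(V)$, some $w\neq v$ has $x^*(w)-y(w)\ge\alpha$. This choice reduces the distance to $x^*$.

Now let $y$ lie in the $i$-th shell of round $p$, and use the coordinates of that round. Then $x^*\ge0$, so $y(v)>(n-1)(\alpha-1)$. Every point of $\Delta_{2s}$ has value less than $-p<f(y)$. In both cases below we may therefore assume $y'\notin\Delta_{2s}$.

*Case 1: $y(v)>5\mu$.* From $y(v)\le R$ we get $\alpha\le2\mu$. Choose $w$ with $y(w)\le\mu$. Then $H(y')\le H(y)-1$. Since $0\le\lambda<2s$ and $n>2s+1$, the value (3.1) decreases.

*Case 2: $y(v)\le5\mu$.* Here $\alpha\le a$. Take $w=j_i$, which differs from $v$ because $y(j_i)<t_i\le x^*(j_i)$. We have $y'(j_i)<t_i+a\le5\mu$, so $H(y')=H(y)$. No coordinate $j_k$ with $k<i$ increases, so every index counted in $\lambda(y)$ is counted in $\lambda(y')$.

If $y'$ is in the $i$-th shell, then $g_i(y')<g_i(y)$ by Step 3. If $y'$ is in a later shell, then $\lambda(y')$ also counts the index $i$, and this outweighs any change of the inner $\sigma$-term. In either case (3.1) decreases. □

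**Theorem 3.3.** *Let $n\ge24$ and $L\ge n^2$.*

(i) *A deterministic algorithm that minimizes every $f\in\mathcal C_\infty$ with domain $\Delta$ needs more than $\lfloor n/20\rfloor^2(\lfloor\log_4(L/n^2)\rfloor+1)$ evaluations.*

(ii) *Every $f\in\mathcal C_1$ with domain $\Delta$ can be minimized with $\mathrm O(n^2\log(L/n))$ evaluations.*

*In particular, for $L\ge n^3$ the deterministic complexity on $\Delta$ is $\Theta(n^2\log L)$ for both classes.*

*Proof.* (i): Suppose that the algorithm makes at most $s^2P$ queries. Run the adversary, adding dummy queries if necessary, and choose $x^*$ different from the output. By Lemmas 3.1 and 3.2, the algorithm fails on a member of $\mathcal C_\infty$.

(ii): Run SCALING1 from $l=0$ and $\alpha=2^{\lceil\log_2(L/2n)\rceil}$, halving $\alpha$ after each call of SCALEDGREEDY1. By [10, Lemma 3.1 (i)], the output is a minimizer, and each call starts with $x(V)-l(V)\le2n\alpha$. A call thus has at most $2n$ full iterations.

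On $\Delta$, the exchange capacity out of $u$ equals $x(u)$. A partial iteration therefore makes $x(u)=l(u)$, and each Phase-$u$ has at most one. Hence a call consists of $\mathrm O(n)$ iterations with $\mathrm O(n)$ evaluations each. □

For $n^3\le L\le2^n$, it follows that the bound in Proposition 2.1 (ii) cannot be improved deterministically by more than a factor $\mathrm O(n/\log n)$.

## 4 The Setting of the Second Scaling Algorithm

We now drop the assumption on the domain. Throughout this section $n\ge2^{11}$ and $L\ge2n$. Let $m=2^t$ be the largest power of two not exceeding $n/2$, and partition $V$ into $U$ and $W$ with $|W|=m$.

### 4.1 Following a Hidden Path

Let $a_1,\dots,a_K$ be known positive integers, and let $w_1,\dots,w_K$ be independent uniform elements of $W$. Define $p_0,\dots,p_K\in\mathbf Z^W$ by
$$p_0=0,\qquad p_k=p_{k-1}+a_k\chi_{w_k}.$$
A *test* is a pair $(k,q)$, and its answer tells whether $p_k=q$.

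**Lemma 4.1.** *An adaptive strategy with at most $mK/2^{11}$ tests obtains a positive answer for the index $K$ with probability at most $1/4$.*

*Proof.* By averaging, we may assume that the strategy is deterministic.

**Claim.** For $d\ge1$ and any vector $z$, we have $\Pr[p_{k+d}-p_k=z]\le64/(md^3)$.

[Proof of Claim] Identify $W$ with $\{0,1\}^t$. For each bit position $b$, the event prescribes the value of $\sum_{i=k+1}^{k+d}a_i(w_i)_b$. These $t$ sums are independent. By Erdős's Littlewood–Offord bound [3], a sum of $d$ independent fair bits with positive weights takes any given value with probability at most $2^{-d}\binom d{\lfloor d/2\rfloor}\le\min\{1/2,d^{-1/2}\}$. The probability of the event is therefore at most $(d^{-1/2})^6\,2^{-(t-6)}$. [End of Claim]

The *record* is the largest index that has received a positive answer; initially it is $0$. Put $h=m/2^{10}$, which is a positive integer. A jump of the record from $k$ to $k+d$ is *cheap* if it occurs within the first $hd$ tests after the record became $k$. Let $J_k=d$ if such a jump occurs, and $J_k=0$ otherwise.

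Fix $k$ and condition on $w_1,\dots,w_k$. Consider the simulated run in which tests of index at most $k$ are answered correctly and all other tests negatively. This run does not depend on $w_{k+1},\dots,w_K$. If the record of the real run ever equals $k$, the two runs make the same tests up to and including the one that causes the next jump.

Let $(k+d_\tau,q_\tau)$ be the $\tau$-th test of the simulated run after its record becomes $k$, if there is such a test. Then
$$J_k\le\sum_{\tau:\ d_\tau\ge\tau/h}d_\tau\cdot\mathbf 1[p_{k+d_\tau}=q_\tau].$$
The Claim gives
$$\mathbf E[J_k]\le\sum_{\tau\ge1}\frac{64}{m\lceil\tau/h\rceil^2}=\frac{64h}{m}\cdot\frac{\pi^2}6<\frac18 .$$

By Markov's inequality, $\sum_{k<K}J_k\ge K/2$ has probability at most $1/4$. Outside this event, the record can reach $K$ only if the jumps that are not cheap have total length more than $K/2$. Such jumps take more than $hK/2=mK/2^{11}$ tests. □

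### 4.2 Thickening the Path

Put $R=mL/2$, $r_0=R$, and $r_k=r_{k-1}-a_k$, stopping at $r_K=0$. We use two schedules of step lengths.

- In the *unit schedule*, $a_k=1$ for all $k$, so $K=R$.
- In the *scaled schedule*, $a_k$ is the least member of $\{1,2,4,\dots\}$ with $a_k\ge4r_{k-1}/n^2$.

In the scaled schedule the $a_k$ are nonincreasing, and
$$r_{k-1}\le n^2a_k/4,\qquad\text{and}\qquad r_{k-1}>n^2a_k/8\ \text{ if }a_k\ge2. \tag{4.1}$$
In particular $a_k\le r_{k-1}$, so the schedule does reach $0$, and $a_K=1$. As long as $r_{k-1}\ge n^2/8$, we have $r_k\ge(1-8/n^2)r_{k-1}$. Since $R>nL/8$, this yields
$$K\ge\frac{n^2}{16}\ln\frac Ln . \tag{4.2}$$

Call the path *admissible* if $p_K(w)\le L$ for all $w\in W$. In both schedules, $p_K(w)$ has mean $L/2$ and is a sum of independent terms in $[0,2L/n]$. By the Chernoff bound, the path is admissible with probability at least $1-ne^{-n/12}$.

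For an admissible path, put $a_0=1$ and define
$$Q_k=\{y\in\mathbf Z^W\mid 0\le p_k(w)-y(w)\le a_k-1\ \ (w\in W)\},$$
$$D=\{x\in\{0,\dots,L\}^V\mid x(V)=R,\ x_W\in Q_0\cup\dots\cup Q_K\},$$
where $x_W$ is the restriction of $x$ to $W$. Our function is
$$f(x)=\begin{cases}\sum_{u\in U}x(u)^2&(x\in D),\\+\infty&(\text{otherwise}).\end{cases} \tag{4.3}$$

Its unique minimizer equals $0$ on $U$ and $p_K$ on $W$. Every vector of $\{0,\dots,L\}^V$ with $x(V)=R$ and $x_W=0$ lies in $D$. Hence $D$ has diameter exactly $L$, and $x_0$ can be chosen independently of the path.

The point of (4.3) is that short exchanges advance along the path, while the long exchanges demanded by (CUT$_\alpha$) can be supplied inside $U$, where they reveal nothing.

**Lemma 4.2.** *Let $x\in D$, $v\in U$, and $x(v)>(n-1)(\alpha-1)$.*

(i) *If $\alpha=1$, then in either schedule $x+\chi_w-\chi_v\in D$ for some $w\in W$.*

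(ii) *In the scaled schedule, $x$ is not $(v,\alpha)$-stable.*

*Proof.* We have $x(v)\ge\alpha$. Let $y=x_W\in Q_k$. Since $x(U)>0$ and $Q_K=\{p_K\}$, we have $k<K$. Any exchange from $v$ into $W$ that stays in $D$ decreases $f$.

If $y(w)+\alpha\le p_k(w)$ for some $w\in W$, then $y+\alpha\chi_w\in Q_k$ and we are done. So assume
$$p_k(w)-y(w)\le\alpha-1\qquad(w\in W). \tag{4.4}$$

Suppose that $\alpha\le a_{k+1}$, and take $w=w_{k+1}$. Then $p_k(w)<y(w)+\alpha\le p_{k+1}(w)$. Together with (4.4), this gives $y+\alpha\chi_w\in Q_{k+1}$, and the exchange from $v$ to $w$ stays in $D$. This case covers $\alpha=1$, so (i) is proved.

Suppose finally that $\alpha-1\ge a_{k+1}$ in the scaled schedule. By (4.1) and (4.4),
$$x(U)\le r_k+m(\alpha-1)\le(n^2/4+m)(\alpha-1).$$
Since $|U|\ge n/2\ge m$, some $u\in U$ has $x(u)\le(n/2+1)(\alpha-1)$. As $\alpha\ge2$, we obtain
$$x(u)+\alpha\le(n/2+3)(\alpha-1)<x(v).$$
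Thus $x+\alpha(\chi_u-\chi_v)\in D$, and this exchange changes $f$ by $2\alpha(x(u)+\alpha-x(v))<0$. □

**Lemma 4.3.** *Let $l$ be any vector with $\mathrm{dom}\,f_l\neq\emptyset$. Then $f_l$ satisfies* (CUT$_1$) *in the unit schedule, and every* (CUT$_\alpha$) *in the scaled schedule.*

*Proof.* Let $y\in S(l)$ be $(v,\alpha)$-stable for $f$, with $\alpha=1$ in the unit schedule. Starting from $y$, apply Lemma 4.2 (i) as long as some coordinate $u\in U$ exceeds $\max\{l(u),0\}$. We reach $x^*\in D\cap S(l)$ with $x^*_W\ge y_W$ and $x^*(u)=\max\{l(u),0\}$ for all $u\in U$. This vector minimizes $f_l$.

If $v\in W$, then (2.1) follows from $x^*(v)\ge y(v)$. If $v\in U$, then stability and Lemma 4.2 give $y(v)\le(n-1)(\alpha-1)$, and (2.1) follows from $x^*(v)\ge0$. Now apply Lemma 2.2. □

**Lemma 4.4.** *An evaluation of $f$ can be simulated by at most four tests.*

*Proof.* We may assume $x\in\{0,\dots,L\}^V$ and $x(V)=R$. It remains to decide whether $y=x_W$ lies in some $Q_k$.

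Suppose that $y\in Q_k$ and $a_k\ge2$. Then $|x(U)-r_{k-1}|\le ma_k\le n^2a_k/16$, and (4.1) gives
$$n^2a_k/16\le x(U)\le5n^2a_k/16.$$
Given $x$, at most three powers of two satisfy these inequalities. Including the value $1$, there are at most four candidates for $a_k$.

Every coordinate of $p_k$ is divisible by $a_k$. Hence $y\in Q_k$ if and only if $p_k=a_k\lceil y/a_k\rceil$, with coordinatewise rounding. For each candidate $a$, put $q=a\lceil y/a\rceil$. At most one index $k$ has $R-r_k=q(W)$. If it exists and $a_k=a$, we make the test $(k,q)$. Then $x\in D$ exactly when one of these tests is positive. □

**Theorem 4.5.** *Let $n\ge2^{11}$ and $L\ge2n$. For deterministic and for randomized algorithms, the number of evaluations needed for minimization is*

(i) *$\Theta(n^2L)$ on the class $\mathcal C_1$,*

(ii) *$\Theta(n^3\log(L/n))$ on the class $\mathcal C_\infty$.*

*Thus* GREEDY *and* SCALING2 *are optimal up to constant factors on the respective classes.*

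*Proof.* The upper bounds are in Proposition 2.1. For the lower bounds, use the unit schedule for (i) and the scaled schedule for (ii).

Consider an algorithm making at most $T$ evaluations. Draw a random path, and answer up to $T$ queries by the simulation of Lemma 4.4. If the algorithm outputs $x$, finish with the test $(K,x_W)$. For an admissible path, $f$ belongs to the class in question by Lemma 4.3. The last test is therefore positive with probability at least $\frac23(1-ne^{-n/12})>\frac14$.

Lemma 4.1 now gives $4T+1>mK/2^{11}$. Since $m>n/4$, claim (i) follows from $K=mL/2$, and claim (ii) follows from (4.2). □

## 5 Application to Quasi M♮-convex Functions

The method of Section 3 also applies to a class defined by an exchange axiom. Put $\chi_0=0$. A function $f$ is *semistrictly quasi M♮-convex* (see [7]) if it satisfies the following.

**(SSQM♮)** For all $x,y\in\mathrm{dom}\,f$ and $u\in\mathrm{supp}^+(x-y)$, there is $w\in\mathrm{supp}^-(x-y)\cup\{0\}$ such that
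$$f(x-\chi_u+\chi_w)<f(x)\quad\text{or}\quad f(y+\chi_u-\chi_w)<f(y),$$
or both relations hold with equality.

In this section the domain is the box $\{0,\dots,L\}^V$.

### 5.1 An Upper Bound

We use the following form of the minimizer cut property.

**Theorem 5.1** ([7, Theorem 3.1 (i), (iv)]). *Let $f$ satisfy* (SSQM♮) *and have a minimizer. Let $x\in\mathrm{dom}\,f$ and $u,v\in V$.*

(i) *If $w=v$ minimizes $f(x-\chi_u+\chi_w)$ over $w\in V\cup\{0\}$, then some minimizer $x^*$ of $f$ has $x^*(v)\ge x(v)+1-\chi_u(v)$.*

(ii) *If $w=v$ minimizes $f(x-\chi_w)$ over $w\in V\cup\{0\}$, then some minimizer $x^*$ of $f$ has $x^*(v)\le x(v)-1$.*

**Proposition 5.2.** *For $L\ge2$, a function with* (SSQM♮) *on $\{0,\dots,L\}^V$ can be minimized with $\mathrm O(n^2\log L)$ evaluations.*

*Proof.* Maintain a box containing a minimizer, and restrict $f$ to it; this preserves (SSQM♮). While the box has more than one point, let $x$ be its center rounded up. Apply Theorem 5.1 (ii) if possible. Otherwise $f(x-\chi_u)>f(x)$ for all $u$. Choose $u$ whose side has at least two points; then Theorem 5.1 (i) applies for some $v$.

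In either case, $\mathrm O(n)$ evaluations reduce some side from $N\ge2$ points to at most $\lceil N/2\rceil$ points. This can happen at most $n\lceil\log_2(L+1)\rceil$ times. □

### 5.2 A Lower Bound

We construct nested boxes $B_0\supset B_1\supset\dots\supset B_P$, where $B_0=\{0,\dots,L\}^V$. Suppose that side $w$ of $B_p$ has $N(w)\ge n$ points for each $w\in V$. Let $t(w)$ be the integer such that exactly $\lfloor N(w)/n\rfloor$ of these points are smaller than $t(w)$, and put
$$I(x)=\{w\in V\mid x(w)<t(w)\}.$$

Stage $p$ selects $v\in V$ and $c\in(1,2)^V$ with $c(v)<c(w)$ for all $w\neq v$. It partitions $B_p$ into
$$A=\{x\mid I(x)\not\subseteq\{v\}\},\qquad C=\{x\mid I(x)=\emptyset\},\qquad B_{p+1}=\{x\mid I(x)=\{v\}\}.$$
Both $B_{p+1}$ and $C\cup B_{p+1}$ are boxes. We define
$$f(x)=\begin{cases}-2p+\sigma\Bigl(\sum_wc(w)\max\{0,t(w)-x(w)\}-x(V)\Bigr)&(x\in A),\\[1ex]-2p-1+\sigma\Bigl(\sum_w(3-c(w))\,x(w)\Bigr)&(x\in C).\end{cases} \tag{5.1}$$
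On the last box we set $f(x)=-2P+\sigma(\|x-x^*\|_1)$ for some $x^*\in B_P$. In each stage, all values on $A$ exceed those on $C$, and these exceed all values on $B_{p+1}$.

**Lemma 5.3.** *For any such choices, $f$ satisfies* (SSQM♮).

*Proof.* Let $u\in\mathrm{supp}^+(x-y)$, and let $B_p$ be the last box containing both $x$ and $y$. The vectors appearing in (SSQM♮) lie in every box that contains $x$ and $y$.

Let $p=P$. If $x(u)>x^*(u)$, then $f(x-\chi_u)<f(x)$. Otherwise $y(u)<x^*(u)$, and $f(y+\chi_u)<f(y)$. For $p<P$ there are four cases.

*Case 1: $y\in A$.* The first expression in (5.1) is strictly decreasing in each coordinate. Hence $f(y+\chi_u)<f(y)$, whether or not $y+\chi_u$ remains in $A$.

*Case 2: $x\in A$ and $y\notin A$.* Take $w\in I(x)\setminus\{v\}$. Then $x(w)<t(w)\le y(w)$, so $w\in\mathrm{supp}^-(x-y)$. If $x-\chi_u+\chi_w\notin A$, its value is less than $f(x)$. Otherwise we compare the two arguments of $\sigma$. The sum $x(V)$ is unchanged, and the term of $w$ falls by $c(w)$. If $u\ne v$, the term of $u$ is unchanged, because $x(u)-1\ge y(u)\ge t(u)$. If $u=v$, it rises by at most $c(v)<c(w)$. Thus $f(x-\chi_u+\chi_w)<f(x)$.

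*Case 3: $x\in C$ and $y\notin A$.* Here $x-\chi_u\in C\cup B_{p+1}$. The second expression in (5.1) is strictly increasing in each coordinate, so $f(x-\chi_u)<f(x)$.

*Case 4: $x\in B_{p+1}$ and $y\in C$.* We have $v\in\mathrm{supp}^-(x-y)$, and $y'=y+\chi_u-\chi_v$ lies in $C\cup B_{p+1}$. If $y'\in C$, the argument of $\sigma$ changes by $c(v)-c(u)<0$. In either case $f(y')<f(y)$. □

**Theorem 5.4.** *Let $n\ge10$ and $L\ge4n^2$. A deterministic algorithm that minimizes every semistrictly quasi M♮-convex function on $\{0,\dots,L\}^V$ needs more than*
$$\lfloor n/10\rfloor\,\lfloor n/2\rfloor\,\lfloor\log_{4n}(L/n)\rfloor=\Omega(n^2\log L/\log n)$$
*evaluations.*

*Proof.* Put $s=\lfloor n/10\rfloor$ and $b=\lfloor\log_{4n}(L/n)\rfloor$. The adversary plays $b$ blocks of $\lfloor n/2\rfloor$ stages, and answers $s$ queries in each stage.

In stage $p$, a query outside $B_p$ already has a value. A query $x\in B_p$ is answered by (5.1) with $c(w)=3/2$ for all $w$. We use the first expression if $I(x)\neq\emptyset$, and the second otherwise. Each such answer depends on $c$ through a single inner product $c\cdot z_x$. Let $E$ be the span of the vectors $z_x$ of this stage.

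After the $s$ queries, choose $v$ such that

- $v$ is free for $E$;
- no query $x\in B_p$ has $I(x)=\{v\}$;
- $v$ has not been chosen earlier in the current block.

By Lemma 2.3, these conditions exclude at most $2s+s+n/2<n$ elements. Let $c'\in E^\perp$ witness that $v$ is free, and put $c(w)=3/2+\varepsilon c'(w)$ for a small $\varepsilon>0$. Then all answers agree with (5.1), and $B_{p+1}$ contains no query.

A stage multiplies $N(v)$ by at least $1/(2n)$, and every other $N(w)$ by at least $1-1/n$. A block therefore multiplies each side by at least $(1-1/n)^{n/2}/(2n)\ge1/(4n)$. By the choice of $b$, all sides keep at least $n$ points throughout, so every stage can be played.

If the algorithm stops within the stated number of queries, complete the stages with dummy queries and choose $x^*\in B_P$ different from its output. The resulting function has the unique minimizer $x^*$ and satisfies (SSQM♮) by Lemma 5.3, so the algorithm fails. □

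## 6 Concluding Remarks

By Theorem 4.5, an algorithm with $\mathrm o(n^3\log(L/n))$ evaluations cannot be justified by the minimizer cut property with scaling alone. Lemma 4.3 shows that this remains true if the property is assumed for every restriction $f_l$. SCALING1 does better for moderate $L$ because it also uses the exchange property of the domain. By Theorem 3.3, both cut properties together with that exchange property cannot give a deterministic bound $\mathrm o(n^2\log L)$ for $L\ge n^3$.

These theorems do not exclude faster algorithms for M-convex or semistrictly quasi M-convex functions that use more of the exchange axiom. For example, these functions also satisfy mirror images of the cut properties, obtained by replacing $f(x)$ with $f(-x)$. The algorithms of [10] do not use the mirror images, and we have not imposed them.

We leave two questions open. The first is whether Theorems 3.3 (i) and 5.4 hold for randomized algorithms. The second is whether the factor $\log n$ between Proposition 5.2 and Theorem 5.4 can be removed.
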